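\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{Query Complexity of Least Absolute Deviation Regression\\
via a Weighted Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many labels must be read to solve a $d$-dimensional least absolute deviation regression problem within a factor $1+\eps$? Chen and Derezi\'nski, and independently Parulekar, Parulekar and Price, showed that the answer is $d/\eps^2$ up to a logarithmic factor. We give a short, self-contained proof of both bounds. The upper bound rests on a union bound in which each row of the data matrix is charged only its Lewis weight. This takes one application of Jensen's inequality, and it replaces the subspace embedding theorem, the auxiliary matrix and the high moment estimates of the earlier proofs. It yields $O(d\log(d/\delta)/\eps^2)$ queries at failure probability $\delta$, slightly fewer than in the original theorem. Both terms of the lower bound $\Omega((d+\log(1/\delta))/\eps^2)$ come from a single change of measure. The same setup also gives the bound of Chen and Derezi\'nski for $\ell_p$ regression, $p\in(1,2)$, by a variance computation.
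\end{abstract}

\section{Introduction}

Let $A$ be a known $n\times d$ matrix with rows $a_1^\top,\dots,a_n^\top$, and let $y\in\R^n$ be a hidden vector of labels. We wish to approximately minimize
\[
L(\beta)=\|A\beta-y\|_p^p=\sum_{i=1}^n|a_i^\top\beta-y_i|^p
\]
while reading few entries of $y$. The main case is $p=1$, known as least absolute deviation regression.

\begin{definition}[Query complexity]
$\Mc_p(d,\eps,\delta)$ is the least $m$ for which some randomized algorithm does the following for all $n$, $A$ and $y$. It reads at most $m$ entries of $y$, possibly adaptively, and with probability at least $1-\delta$ its output $\wt\beta$ satisfies $L(\wt\beta)\le(1+\eps)\min_\beta L(\beta)$.
\end{definition}

Throughout, $\eps\in(0,1]$, $\delta\in(0,1)$, and $\log$ is the natural logarithm.

\subsection{Main Results}

Our purpose is a simpler proof of the main theorem of \citet[Theorem 1.1]{CD21}, which we obtain in the following form.

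\begin{theorem}\label{t:ell1}
For least absolute deviation regression and $\delta\le1/8$,
\[
\frac{d+\log(1/\delta)}{288\,\eps^2}\ \le\ \Mc_1(d,\eps,\delta)\ \le\ \frac{256\,d\log(4d/\delta)}{\eps^2}.
\]
The upper bound holds for all $\delta\in(0,1)$.
\end{theorem}

The original upper bound is $O(d\log(d/\eps\delta)/\eps^2)$, and the original lower bound is proved for $\delta<0.01$. The algorithm is unchanged: sample rows according to their Lewis weights and solve the reweighted problem. We also recover the second result of that paper, $\Mc_p=O(d^2\log(d/\eps\delta)/\eps^2\delta)$, without the logarithm.

\begin{theorem}\label{t:ellp}
For every $p\in(1,2)$ we have $\Mc_p(d,\eps,\delta)\le 2^{13}d^2/(\eps^2\delta)$.
\end{theorem}

The upper bounds use two classical lemmas, Lewis's change of basis and the contraction principle. Both are proved in Appendix~\ref{app}, so that the whole argument is on display. The only probabilistic facts taken for granted are the law of large numbers and the Jensen, Markov, Hoeffding and data processing inequalities.

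\subsection{Key Technique: A Weighted Union Bound}\label{s:technique}

Let $p=1$. Symmetrization and contraction remove the labels from the problem. What remains is to bound the maximum of a random linear function $z^\top\beta$ over the ball $\|A\beta\|_1\le1$. In Lewis's basis, this ball lies in the convex hull of the $2n$ normalized rows $\pm u_j$. A union bound over them, as in \citet{Tal90} and \citet{CP15}, costs a factor $\log n$, which is not allowed since $n$ is arbitrary.

Much of the work in the earlier proofs goes into avoiding this factor. They apply the union bound to the \emph{sampled} matrix, which has few rows. The Lewis weights of that matrix are not under control, so they construct an auxiliary matrix, append it, and use the monotonicity of Lewis weights. The resulting estimate is in terms of the sampled norm, so they also need the $\ell_1$ subspace embedding theorem to return to $\|A\beta\|_1$.

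We stay with the original matrix. When a boundary point of the ball is written as a convex combination of the $\pm u_j$ in the natural way, the $j$th coefficient is at most the Lewis weight $w_j$. Hence
\[
\max_{\|A\beta\|_1\le1}e^{z^\top\beta}\ \le\ \sum_{j=1}^n w_j\big(e^{z^\top u_j}+e^{-z^\top u_j}\big).
\]
There are still $2n$ terms, but their total weight is $2d$. A scalar Chernoff calculation finishes the estimate, and none of the steps in the previous paragraph is needed. By convexity of the loss, it suffices to use this estimate on a single ball around the optimum.

\subsection{Related Work}

The two earlier proofs of the theorem are due to \citet{CD21} and, independently, \citet{PPP21}. From them we take the algorithm, the hard instance, and the idea of cancelling outliers by studying $L(\beta)-L(\beta^*)$ through a contraction inequality. Both then follow the route of \citet{CP15} described above. Chen and Derezi\'nski in addition combine $O(1/\eps^2\delta)$ radii to obtain a guarantee for all $\beta$, which they call robust uniform convergence. We do not need it, although it follows quickly (Remark~\ref{r:ruc}). Both papers prove the two terms of the lower bound separately. Parulekar et al.\ also obtain $O(d\log d/\eps^2)$ for constant $\delta$, which Theorem~\ref{t:ell1} includes, and a further lower bound $\Omega(d\log(1/\delta))$, which we do not treat.

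The work closest to our key step is that of \citet{NSU26}, in a setting without labels. They show that $O(d\log(d/\delta)/\eps^2)$ points drawn from the Lewis density preserve the $L_1$ norm on a $d$-dimensional space. They too work in the Lewis basis of the original space. Their proof bounds the support function of the unit ball by an $L_q$ norm and then estimates moments of the suprema. Our Lemma~\ref{l:union} is an exponential counterpart of their support function bound. In this form the expectation factors over the rows, so only a variance has to be computed. \citet{DK26} prove label-free sampling results for all $p\in(0,2]$ by polynomial lifting and matrix concentration. For regression with $p\in(1,2)$, \citet{MMWY22} use chaining to reach $\wt O(d/\eps)$ queries, so the interest of Theorem~\ref{t:ellp} lies only in its proof.

Three general devices used below are also borrowed. Bounding a maximum by an exponential average under a prior is familiar from entropy and PAC-Bayes bounds \citep[see][]{KST08}. Localizing a convex empirical minimizer along a segment is standard in statistics \citep[e.g.,][]{vdG08}. Applying data processing to the transcript of an adaptive algorithm is standard in bandit lower bounds \citep[e.g.,][]{GMS19}.

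\section{Preliminaries}\label{s:prelim}

Let $p\in[1,2)$. A reader interested only in Theorem~\ref{t:ell1} may take $p=1$. For the upper bounds we may delete the zero rows of $A$, since they add a nonnegative constant to $L$. We may also assume that $A$ has rank $d\ge1$, by deleting redundant columns.

\paragraph{Lewis weights.} An invertible linear change of the variable $\beta$ does not affect the problem, so we work in the following coordinates.

\begin{lemma}[\citealp{Lew78}]\label{l:lewis}
After an invertible linear change of variables, $a_i=w_i^{1/p}u_i$ with $w_i>0$, $\|u_i\|_2=1$ and
\begin{equation}\label{e:lewis}
\sum_{i=1}^n w_iu_iu_i^\top=I .
\end{equation}
\end{lemma}

The $w_i$ are the $\ell_p$ Lewis weights of $A$. Taking traces gives $\sum_iw_i=d$.

\paragraph{Sampling.} Fix $\kappa>0$ and probabilities $\pi_i\ge\min\{1,\kappa w_i\}$. Independently for each $i$, let $s_i=1/\pi_i$ with probability $\pi_i$, and $s_i=0$ otherwise. The algorithm reads the labels with $s_i\ne0$ and returns any minimizer $\wt\beta$ of
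\[
\wt L(\beta)=\sum_i s_i\,|a_i^\top\beta-y_i|^p .
\]
For the choice $\pi_i=\min\{1,\kappa w_i\}$, the number $M$ of labels read has $\E 2^M=\prod_i(1+\pi_i)\le e^{\kappa d}$, so
\begin{equation}\label{e:size}
\Pr[M>2\kappa d]\le(e/4)^{\kappa d}\le e^{-\kappa/3}.
\end{equation}
To enforce a budget of $2\kappa d$ queries, the algorithm gives up on this event before reading anything.

\paragraph{Contraction.} Let $s'$ be an independent copy of $s$ and put $\xi_i=s_i'-s_i$. The $\xi_i$ are independent and symmetric. If $\pi_i=1$ then $\xi_i=0$, and otherwise $\pi_i\ge\kappa w_i$. In both cases
\begin{equation}\label{e:xi}
|\xi_i|\le\frac1{\kappa w_i},\qquad \E\xi_i^2\le\frac2{\kappa w_i}.
\end{equation}
The next lemma is symmetrization followed by the contraction principle \citep[see][Theorem 4.12 and its proof]{LT91}.

\begin{lemma}\label{l:contraction}
Let $K\subset\R^d$ be compact with $0\in K$. Let $f_i,g_i:K\to\R$ be continuous, vanish at $0$, and satisfy $|f_i(\beta)-f_i(\beta')|\le|g_i(\beta)-g_i(\beta')|$ for all $\beta,\beta'\in K$. Then for every convex nondecreasing $\Phi:\R\to\R$,
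\[
\E\,\Phi\Big(\max_{\beta\in K}\sum_i(1-s_i)f_i(\beta)\Big)\le\E\,\Phi\Big(\max_{\beta\in K}\sum_i\xi_i\,g_i(\beta)\Big).
\]
\end{lemma}

\paragraph{Reduction to one ball.} Let $\beta^*$ minimize $L$. Replacing $y$ by $y-A\beta^*$ translates $L$ and $\wt L$ by the same vector, so in the analysis we assume $\beta^*=0$. The error in the estimated excess loss is then
\begin{equation}\label{e:D}
D(\beta):=\big(L(\beta)-L(0)\big)-\big(\wt L(\beta)-\wt L(0)\big)=\sum_i(1-s_i)\big(|a_i^\top\beta-y_i|^p-|y_i|^p\big).
\end{equation}

\begin{lemma}\label{l:ball}
Suppose that for each fixed $r>\|y\|_p$,
\[
\Pr\Big[\max_{\|A\beta\|_p\le r}D(\beta)\ge\frac{\eps r^p}{2^{p+1}}\Big]\le\delta .
\]
Then $L(\wt\beta)\le(1+\eps)L(0)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Fix $t>(1+\eps)L(0)$ and let $r=2t^{1/p}$. If $L(\wt\beta)\ge t$, then some $\beta$ on the segment from $0$ to $\wt\beta$ has $L(\beta)=t$. This point satisfies $\|A\beta\|_p\le t^{1/p}+\|y\|_p\le r$, and $\wt L(\beta)\le\wt L(0)$ by convexity. Thus $D(\beta)\ge t-L(0)\ge\eps t/2=\eps r^p/2^{p+1}$. It follows that $\Pr[L(\wt\beta)\ge t]\le\delta$. Now let $t$ decrease to $(1+\eps)L(0)$.
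\end{proof}

\section{Upper Bound for $\ell_1$ Regression}\label{s:ell1}

In this section $p=1$, so $a_i=w_iu_i$.

\begin{theorem}\label{t:upper}
If $\kappa\ge128\,\eps^{-2}\log(2d/\delta)$, then $L(\wt\beta)\le(1+\eps)\min_\beta L(\beta)$ with probability at least $1-\delta$.
\end{theorem}

To deduce the upper bound in Theorem~\ref{t:ell1}, take $\kappa=128\,\eps^{-2}\log(4d/\delta)$ and the budget $2\kappa d$. Theorem~\ref{t:upper} and \eqref{e:size} then each contribute at most $\delta/2$ to the failure probability.

The proof rests on the inequality announced in Section~\ref{s:technique}.

\begin{lemma}[Weighted union bound]\label{l:union}
For every $z\in\R^d$,
\[
\max_{\|A\beta\|_1\le1}e^{z^\top\beta}\le\sum_j w_j\big(e^{z^\top u_j}+e^{-z^\top u_j}\big).
\]
\end{lemma}

\begin{proof}
The maximum is attained at some $\beta$ with $\sum_j|a_j^\top\beta|=1$. By \eqref{e:lewis}, for suitable signs $\sigma_j\in\{\pm1\}$,
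\[
\beta=\sum_j(a_j^\top\beta)\,u_j=\sum_j|a_j^\top\beta|\,\sigma_ju_j .
\]
This is a convex combination of unit vectors. Hence $\|\beta\|_2\le1$, and so $|a_j^\top\beta|\le w_j$. By Jensen's inequality,
\[
e^{z^\top\beta}\le\sum_j|a_j^\top\beta|\,e^{\sigma_jz^\top u_j}\le\sum_jw_j\,e^{\sigma_jz^\top u_j}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

Let $z=\sum_i\xi_ia_i$ and $0<\lambda\le\kappa$. For a unit vector $u$, the quantity $\lambda z^\top u$ is the sum of the independent centered variables $X_i=\lambda\xi_iw_i\,u_i^\top u$, and $|X_i|\le1$ by \eqref{e:xi}. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get from \eqref{e:xi} and \eqref{e:lewis} that
\begin{equation}\label{e:mgf}
\E e^{\lambda z^\top u}\le\prod_i\big(1+\E X_i^2\big)\le\exp\Big(\frac{2\lambda^2}{\kappa}\sum_iw_i(u_i^\top u)^2\Big)=e^{2\lambda^2/\kappa}.
\end{equation}

Fix $r>0$ and let $Z=\max_{\|A\beta\|_1\le r}D(\beta)$. By the triangle inequality, Lemma~\ref{l:contraction} applies to $f_i(\beta)=|a_i^\top\beta-y_i|-|y_i|$ and $g_i(\beta)=a_i^\top\beta$. Using it with $\Phi(x)=e^{\lambda x/r}$, then Lemma~\ref{l:union}, and then \eqref{e:mgf}, we find
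\[
\E e^{\lambda Z/r}\ \le\ \E\max_{\|A\beta\|_1\le1}e^{\lambda z^\top\beta}\ \le\ \sum_jw_j\,\E\big(e^{\lambda z^\top u_j}+e^{-\lambda z^\top u_j}\big)\ \le\ 2d\,e^{2\lambda^2/\kappa}.
\]
For $\eta\in(0,1]$, Markov's inequality with $\lambda=\eta\kappa/4$ gives
\begin{equation}\label{e:tail}
\Pr[Z\ge\eta r]\le2d\,e^{-\kappa\eta^2/8}.
\end{equation}
For $\eta=\eps/4$ this is at most $\delta$, and Lemma~\ref{l:ball} completes the proof.\qed

\begin{remark}[Robust uniform convergence]\label{r:ruc}
This remark is not used elsewhere. It recovers the property $|D(\beta)|\le\eps L(\beta)$ for all $\beta$ from \citet[Theorem 3.1]{CD21}. The proof of \eqref{e:tail} works for any label vector, and also for $-D$. Let $J=\lceil\log_2(1/\eta\delta)\rceil$. Apply \eqref{e:tail} to $\pm D$ at the radii $2^k\|y\|_1$ for $0\le k\le J$ (if $y\neq0$). Apply it also with both signs to the zero label vector, where one radius suffices by homogeneity. Finally, use Markov's inequality to get $\wt L(0)\le\|y\|_1/\delta$. The total failure probability is at most $\delta+4d(J+2)e^{-\kappa\eta^2/8}$.

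If $\|A\beta\|_1<2^J\|y\|_1$, we obtain $|D(\beta)|\le\eta\max\{\|y\|_1,2\|A\beta\|_1\}$. Otherwise, since $f_i(\beta)$ is within $2|y_i|$ of $|a_i^\top\beta|$, we obtain $|D(\beta)|\le\eta\|A\beta\|_1+4\|y\|_1/\delta\le5\eta\|A\beta\|_1$. As $\|y\|_1\le L(\beta)$ and $\|A\beta\|_1\le2L(\beta)$, in both cases $|D(\beta)|\le10\eta L(\beta)$. So $\kappa=O(\eps^{-2}\log(2d/\eps\delta))$ suffices.
\end{remark}

\section{Upper Bound for $\ell_p$ Regression}\label{s:ellp}

Now let $p\in(1,2)$. We use the same three preliminary lemmas, with a square in place of the exponential.

\begin{theorem}\label{t:upperp}
If $\kappa\ge2^{11}d/(\eps^2\delta)$, then $L(\wt\beta)\le(1+\eps)\min_\beta L(\beta)$ with probability at least $1-\delta$.
\end{theorem}

Theorem~\ref{t:ellp} follows from this and \eqref{e:size}, with $\kappa=2^{12}d/(\eps^2\delta)$.

\begin{proof}
We check the hypothesis of Lemma~\ref{l:ball}. Rescaling $y$ and $\beta$, we may assume $r=1$ and $\|y\|_p\le1$. Let $K=\{\beta:\|A\beta\|_p\le1\}$ and $Z=\max_KD\ge0$. For $\beta\in K$, \eqref{e:lewis} gives
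\[
\|\beta\|_2^2=\sum_iw_i(u_i^\top\beta)^2\le\|\beta\|_2^{2-p}\sum_iw_i|u_i^\top\beta|^p\le\|\beta\|_2^{2-p},
\]
so $\|\beta\|_2\le1$. Write $y_i=w_i^{1/p}v_i$. The functions in \eqref{e:D} become $f_i(\beta)=w_i\big(|u_i^\top\beta-v_i|^p-|v_i|^p\big)$. Since $|u_i^\top\beta|\le1$ on $K$, the mean value theorem shows that Lemma~\ref{l:contraction} applies with $g_i(\beta)=c_iw_i\,u_i^\top\beta$, where $c_i=2(1+|v_i|)^{p-1}$. As $2p-2\le p\le2$, we have $c_i^2\le4(1+|v_i|)^p\le8(1+|v_i|^p)$. Taking $\Phi(x)=\max\{x,0\}^2$, and using $\|\beta\|_2\le1$ and \eqref{e:xi},
\[
\E Z^2\le\E\Big\|\sum_i\xi_ic_iw_iu_i\Big\|_2^2\le\frac2\kappa\sum_iw_ic_i^2\le\frac{16}{\kappa}\big(d+\|y\|_p^p\big)\le\frac{32d}{\kappa}.
\]
Therefore $\Pr[Z\ge\eps/2^{p+1}]\le\Pr[Z\ge\eps/8]\le2^{11}d/(\kappa\eps^2)\le\delta$.
\end{proof}

\section{Lower Bound for $\ell_1$ Regression}\label{s:lower}

The following statement gives the lower bound in Theorem~\ref{t:ell1}.

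\begin{theorem}\label{t:lower}
Let $\delta\le1/8$. Let $A$ consist of $d$ blocks of $N$ rows, each row of block $j$ being $e_j^\top$, where $N$ is large enough in terms of $d,\eps,\delta$. Suppose that an algorithm makes at most $m$ queries and, for every $y\in\{\pm1\}^{dN}$, returns a $(1+\eps)$-approximate minimizer of $\|A\beta-y\|_1$ with probability at least $1-\delta$. Then $m\ge(d+\log(1/\delta))/(288\eps^2)$.
\end{theorem}

We find one event that has probability at least $1-2\delta$ when the labels are biased coins, and at most $e^{-d/8}$ when they are fair coins. The symmetrized Kullback--Leibler divergence is sensitive to both extremes, so it produces both terms at once. In particular, we never need to know how the queries are divided among the blocks.

\begin{proof}
Take $N$ larger than the claimed bound, so that we may assume $m\le dN$. We may then assume that the algorithm reads exactly $m$ distinct labels. We may also assume $\wt\beta\in[-1,1]^d$, since clipping does not increase the loss. On this cube,
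\[
L(\beta)=N(d-\bar y^\top\beta),
\]
where $\bar y_j$ is the average label in block $j$.

Let $\theta=3\eps/(1+3\eps)$. For $b\in\{\pm1\}^d$, let $P_b$ be the law of the transcript (the internal randomness and the $m$ answers) when the labels are independent signs with mean $\theta b_j$ in block $j$. Let $Q$ be its law when they are independent fair signs. The transcript determines whether the event $E_b=\{b^\top\wt\beta\ge d/2\}$ occurs.

\emph{$E_b$ is likely under $P_b$.} Let $\tau=\theta/18$. For large $N$, we have $\|\bar y-\theta b\|_\infty\le\tau$ with probability at least $1-\delta$. If the algorithm also succeeds, then $L(\wt\beta)\le(1+\eps)L(b)$, and so
\[
d-\theta\,b^\top\wt\beta-\tau d\le(1+\eps)(1-\theta+\tau)d .
\]
Since $\eps(1-\theta)=\theta/3$, this gives $\theta\,b^\top\wt\beta\ge(\theta-\theta/3-3\tau)d=\theta d/2$. Hence $P_b(E_b)\ge1-2\delta$ for every $b$.

\emph{Some $E_b$ is unlikely under $Q$.} For a fixed $\wt\beta$ in the cube and a uniformly random $b$, symmetry and Hoeffding's inequality give $\Pr[b^\top\wt\beta\ge d/2]\le\min\{1/2,e^{-d/8}\}$. Since $Q$ does not depend on $b$, by averaging we can fix a $b$ with
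\[
q:=Q(E_b)\le\min\{1/2,e^{-d/8}\},\qquad \rho:=P_b(E_b)\ge1-2\delta\ge3/4 .
\]

\emph{Comparing the two laws.} Let $x_t$ be the $t$th answer multiplied by $b_j$, where $j$ is the block of the $t$th query. Given the past, $x_t$ is a sign with mean $\theta$ under $P_b$ and mean $0$ under $Q$, whichever block was chosen. The likelihood ratio of the transcript is therefore $\prod_t(1+\theta x_t)$, and
\[
\KL(P_b\|Q)+\KL(Q\|P_b)=(\E_{P_b}-\E_Q)\sum_{t=1}^m\log(1+\theta x_t)=\frac{m\theta}2\log\frac{1+\theta}{1-\theta}\le9\eps^2m,
\]
because $\theta\le3\eps$ and $(1+\theta)/(1-\theta)=1+6\eps$. By data processing, the left side is at least the corresponding quantity for the indicator of $E_b$, which is
\[
(\rho-q)\log\frac{\rho(1-q)}{(1-\rho)q}\ \ge\ \frac14\Big(\frac d8+\log\frac3{16\delta}\Big)\ \ge\ \frac{d+\log(1/\delta)}{32}.
\]
The last step uses $\delta^{-7/8}\ge8^{7/8}>16/3$. Combining the two displays proves the theorem.
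\end{proof}

\section{Conclusions and Future Directions}

The near-optimal query bound for least absolute deviation regression needs no subspace embedding theorem. Lewis's identity \eqref{e:lewis} supplies both the weights of the union bound and the variance in the Chernoff bound, and the rest is contraction and convexity. The lower bound needs only one pair of label distributions and one event.

For constant $\delta$, the two sides of Theorem~\ref{t:ell1} differ by a factor of order $\log d$. In the setting without labels, \citet{RR26} have obtained $\ell_1$ sparsifiers of size linear in $d$. It would be interesting to know whether a comparably short argument removes the logarithm when the labels are hidden.

\begin{thebibliography}{99}

\bibitem[Chen and Derezi\'nski(2021)]{CD21}
X.~Chen and M.~Derezi\'nski.
Query complexity of least absolute deviation regression via robust uniform convergence.
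In \emph{COLT}, 2021. arXiv:2102.02322.

\bibitem[Cohen and Peng(2015)]{CP15}
M.~B. Cohen and R.~Peng.
$\ell_p$ row sampling by Lewis weights.
In \emph{STOC}, 2015. arXiv:1412.0588.

\bibitem[Dai and Kosov(2026)]{DK26}
F.~Dai and E.~Kosov.
Empirical approximation of $L_p$ norms for $p\in(0,2)$.
arXiv:2611.05930, 2026.

\bibitem[Garivier et~al.(2019)]{GMS19}
A.~Garivier, P.~M\'enard, and G.~Stoltz.
Explore first, exploit next: The true shape of regret in bandit problems.
\emph{Mathematics of Operations Research}, 44(2), 2019.

\bibitem[Kakade et~al.(2008)]{KST08}
S.~M. Kakade, K.~Sridharan, and A.~Tewari.
On the complexity of linear prediction: Risk bounds, margin bounds, and regularization.
In \emph{NIPS}, 2008.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lewis(1978)]{Lew78}
D.~R. Lewis.
Finite dimensional subspaces of $L_p$.
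\emph{Studia Mathematica}, 63, 1978.

\bibitem[Musco et~al.(2022)]{MMWY22}
C.~Musco, C.~Musco, D.~P. Woodruff, and T.~Yasuda.
Active linear regression for $\ell_p$ norms and beyond.
In \emph{FOCS}, 2022. arXiv:2111.04888.

\bibitem[Neumayer et~al.(2026)]{NSU26}
S.~Neumayer, M.~Sch\"afer, and T.~Ullrich.
Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature.
arXiv:2610.32699, 2026.

\bibitem[Parulekar et~al.(2021)]{PPP21}
A.~Parulekar, A.~Parulekar, and E.~Price.
L1 regression with Lewis weights subsampling.
In \emph{APPROX/RANDOM}, 2021. arXiv:2105.09433.

\bibitem[Reis and Rothvoss(2026)]{RR26}
V.~Reis and T.~Rothvoss.
Linear-size $\ell_1$ sparsifiers.
arXiv:2606.28147, 2026.

\bibitem[Talagrand(1990)]{Tal90}
M.~Talagrand.
Embedding subspaces of $L_1$ into $\ell_1^N$.
\emph{Proceedings of the American Mathematical Society}, 108, 1990.

\bibitem[van~de Geer(2008)]{vdG08}
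S.~van~de Geer.
High-dimensional generalized linear models and the lasso.
\emph{Annals of Statistics}, 36(2), 2008.

\end{thebibliography}

\appendix

\section{Proofs of the Classical Lemmas from Section~\ref{s:prelim}}\label{app}

\subsection{Proof of Lemma~\ref{l:lewis}}

We use Lewis's variational argument. For invertible $d\times d$ matrices $B$, let
\[
\Psi(B)=\frac1p\sum_i\|Ba_i\|_2^p-\log|\det B| .
\]
Since the $a_i$ span $\R^d$, the first term is at least a positive constant times $\|B\|^p$, while $\log|\det B|\le d\log\|B\|$. So $\Psi(B)\to\infty$ when $\|B\|\to\infty$ or $\det B\to0$, and $\Psi$ has a minimizer $B$. After replacing each $a_i$ by $Ba_i$, the identity matrix is a minimizer. The gradient of $\Psi$ vanishes there, which says that $\sum_i\|a_i\|_2^{p-2}a_ia_i^\top=I$. Set $w_i=\|a_i\|_2^p$ and $u_i=a_i/\|a_i\|_2$.\qed

\subsection{Proof of Lemma~\ref{l:contraction}}

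We have $1-s_i=\E[\xi_i\mid s]$, and $\Phi(\max_K\sum_i\xi_if_i)$ is a convex function of $\xi$. By Jensen's inequality, the left side of the lemma is at most $\E\,\Phi(\max_K\sum_i\xi_if_i)$.

We now replace $f_i$ by $g_i$, one index at a time. Condition on $c=|\xi_i|$ and on all $\xi_j$ with $j\ne i$, so that $\xi_i=\pm c$ with equal probabilities. Let $h(\beta)$ be the sum of the other terms, and put $F_\pm=\max_K(h\pm cf_i)$ and $G_\pm=\max_K(h\pm cg_i)$. It suffices to show that $\Phi(F_+)+\Phi(F_-)\le\Phi(G_+)+\Phi(G_-)$. The hypothesis with $\beta'=0$ gives $|f_i|\le|g_i|$. Hence
\begin{align*}
\max\{F_+,F_-\}&=\max_{\beta}\big(h(\beta)+c|f_i(\beta)|\big)\le\max\{G_+,G_-\},\\
F_++F_-&=\max_{\beta,\beta'}\big(h(\beta)+h(\beta')+c|f_i(\beta)-f_i(\beta')|\big)\le G_++G_- .
\end{align*}
Raise the larger of $F_\pm$ to $\max\{G_+,G_-\}$ and lower the smaller by the same amount. By convexity, the sum of their $\Phi$-values does not decrease. The smaller number is now at most $\min\{G_+,G_-\}$, and the claim follows because $\Phi$ is nondecreasing.\qed

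\end{document}
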